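# A SHORT PROOF OF POLYNOMIAL CONVERGENCE FOR THE MONTEIRO–TSUCHIYA FAMILY OF PRIMAL-DUAL ALGORITHMS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained convergence proof for the feasible path-following algorithms of Monteiro and Tsuchiya for semidefinite programming (SDP). These algorithms use the Newton directions of the equations

$$(PXP^T)^{1/2}(P^{-T}SP^{-1})(PXP^T)^{1/2}=\nu I,\qquad P\text{ nonsingular}.$$

The original analysis estimates the second and third derivatives of the matrix square root along a step. We replace those estimates by one algebraic identity, obtained by completing a square. For fixed admissible parameters and arbitrary $P$, the identity yields the iteration bounds $O(\sqrt nL)$ for the short-step method and $O(nL)$ for the semilong-step method, with better constants. For the long-step method with $P$ restricted to the MT\* subclass, it improves the bound from $O(n^{3/2}L)$ to $O(nL)$. The improved bound covers the commutative Monteiro–Zhang class, and in particular both HRVW/KSH/M directions.

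**Key words.** semidefinite programming, interior-point methods, path-following methods, polynomial complexity, Monteiro–Tsuchiya directions

**AMS subject classifications.** 65K05, 90C22, 90C51

## 1. Introduction

A primal-dual path-following method for SDP must linearize the central path equation $XS=\nu I$ in a way that produces symmetric directions. The best known choices are the direction of Alizadeh, Haeberly, and Overton [1], the Nesterov–Todd (NT) direction [10], and the two HRVW/KSH/M directions, which come from the work of Helmberg et al. [3], Kojima, Shindoh, and Hara [4], and Monteiro [6]. All of them belong to the Monteiro–Zhang (MZ) family [6, 12].

Complexity is measured by the number of iterations needed to divide the duality gap by $2^L$. Monteiro [7] proved polynomial convergence of the short-step method for the whole MZ family. Monteiro and Zhang [9] analyzed the long-step method for its commutative subclass. Their bound depends on a condition number of the scaling. It is $O(nL)$ for the NT direction and, as in [6], $O(n^{3/2}L)$ for the HRVW/KSH/M directions. Better bounds are available if the neighborhood and the right-hand side of the Newton system are modified; see Li and Terlaky [5]. We consider only the unmodified methods.

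Monteiro and Tsuchiya [8] introduced the MT family, which consists of the Newton directions for $X^{1/2}SX^{1/2}=\nu I$ computed after an arbitrary scaling. Their main result has three parts:

1. an $O(\sqrt nL)$ bound for the short-step method with any MT direction;
2. an $O(nL)$ bound for the semilong-step method with any MT direction;
3. an $O(n^{3/2}L)$ bound for the long-step method with any direction in a subclass called MT\*.

Their proof expands $X_\alpha^{1/2}S_\alpha X_\alpha^{1/2}$ in the stepsize $\alpha$, to second order for the first two parts and to third order for the last. Burer and Monteiro [2] later gave a long-step framework for several central path maps, including this one, based on a bound for the second derivative of the map.

This paper proves all three parts without a Taylor expansion. The eigenvalues of $X_\alpha S_\alpha$ are at least $t$ exactly when $S_\alpha-tX_\alpha^{-1}\succeq0$, and similarly for upper bounds. We eliminate $\Delta S$ from this difference by means of the Newton equation and complete a square. The resulting identity, Lemma 3.2, does the work of the ten lemmas 3.2–3.8 and 6.3–6.5 of [8], and it makes any estimate of $\Delta S$ unnecessary. It also improves the third bound to $O(nL)$. We are not aware of an earlier $O(nL)$ bound for this long-step method that covers all of MT\*, or that covers the HRVW/KSH/M directions.

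Several ingredients are not new. The direction estimates in Lemma 2.1 and the existence result drawn from them are due to Monteiro and Tsuchiya [8, Lemmas 2.1, 2.3, and 6.1]; we prove them in full. Working in coordinates frozen at the current iterate follows Monteiro [6, 7]. Measuring centrality by comparing $S$ with a multiple of $X^{-1}$ is standard (see, e.g., [10]), as are the computations of the duality gap and of the norms of the right-hand side. Our contribution is the identity and its use.

Section 2 defines the directions and bounds their size. Section 3 proves the identity. Section 4 applies it to the short-step and semilong-step methods, and section 5 to the long-step method. Section 6 contains closing comments.

### 1.1. Notation and terminology

We write $\mathcal S^n$ for the real symmetric matrices of order $n$. The relations $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semidefinite and positive definite, respectively. For square matrices, $A\bullet B=\operatorname{Tr}(A^TB)$, $\|A\|_F=(A\bullet A)^{1/2}$, and $\|A\|$ is the operator norm. We freely use $\|A\|\le\|A\|_F$, $\|AB\|_F\le\|A\|\,\|B\|_F$, and the fact that $A\bullet B\ge0$ when $A,B\succeq0$.

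For $A\succ0$, define $\mathcal L_A:\mathcal S^n\to\mathcal S^n$ by $\mathcal L_A(U)=AU+UA$. In an orthonormal eigenbasis of $A$, with eigenvalues $a_i$, this map multiplies $U_{ij}$ by $a_i+a_j>0$. Hence it is invertible.

## 2. The SDP problem and preliminary discussion

This section sets up the problem, the directions, and the algorithm. It also proves the two estimates on the direction that the analysis needs.

### 2.1. The SDP problem

Given $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, consider the dual pair

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Let $\mathcal F^0$ be the set of feasible triples $(X,S,y)$ with $X,S\succ0$. As in [8], we assume that $\mathcal F^0\neq\emptyset$ and that the $A_i$ are linearly independent.

For $X,S\succ0$ put

$$\mu=\frac{X\bullet S}{n},\qquad V=X^{1/2}SX^{1/2}.$$

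The matrix $V$ is similar to $XS$ and has trace $n\mu$. For $\gamma\in(0,1)$, the three neighborhoods of the central path are

$$\begin{aligned}
\mathcal N_F(\gamma)&=\{(X,S,y)\in\mathcal F^0:\ \|V-\mu I\|_F\le\gamma\mu\},\\
\mathcal N_\infty(\gamma)&=\{(X,S,y)\in\mathcal F^0:\ (1-\gamma)\mu I\preceq V\preceq(1+\gamma)\mu I\},\\
\mathcal N_{-\infty}(\gamma)&=\{(X,S,y)\in\mathcal F^0:\ (1-\gamma)\mu I\preceq V\}.
\end{aligned}$$

Each defining inequality depends only on the eigenvalues of $XS$.

### 2.2. The Newton direction

The derivative of $A\mapsto A^2$ is $\mathcal L_A$. By the inverse function theorem, the derivative of $X\mapsto X^{1/2}$ is therefore $\mathcal L_{X^{1/2}}^{-1}$. Given $\sigma\in(0,1)$, the *pure Newton direction* at a point of $\mathcal F^0$ linearizes $X^{1/2}SX^{1/2}=\nu I$ with $\nu=\sigma\mu$. It is the solution $(\Delta X,\Delta S,\Delta y)\in\mathcal S^n\times\mathcal S^n\times\mathbb R^m$ of

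$$USX^{1/2}+X^{1/2}SU+X^{1/2}\Delta SX^{1/2}=H,\qquad\text{where }U=\mathcal L_{X^{1/2}}^{-1}(\Delta X),\tag{2.1a}$$

$$\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad A_i\bullet\Delta X=0\quad(1\le i\le m),\tag{2.1b}$$

with $H=\sigma\mu I-V$.

For a solution of (2.1) with any right-hand side $H\in\mathcal S^n$, define

$$W=X^{-1/2}U,\qquad D=X^{-1/2}\Delta XX^{-1/2},\qquad E=X^{1/2}\Delta SX^{1/2}.$$

Since (2.1b) implies $\Delta X\bullet\Delta S=0$, we have

$$D=W+W^T,\qquad W^TV+VW+E=H,\qquad D\bullet E=0.\tag{2.2}$$

The long-step method will use the condition

$$X^{1/2}S+SX^{1/2}\succ0.\tag{2.3}$$

**Lemma 2.1.** *Let $X,S\succ0$ and $H\in\mathcal S^n$, and consider any solution of (2.1).*

(a) *If $\|V-\mu I\|\le\gamma\mu$ with $0\le\gamma<1/\sqrt2$, then*

$$\sqrt2\,\|W\|_F\le\|D\|_F\le\frac{\|H\|_F}{(1-\sqrt2\gamma)\mu}.$$

(b) *If (2.3) holds, then $\|V^{1/2}W\|_F\le\|V^{-1/2}H\|_F$.*

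*Proof.* Taking the inner product of the middle equation of (2.2) with $D$ gives

$$2D\bullet(VW)=D\bullet H.\tag{2.4}$$

Note also that $W^2=X^{-1/2}M$, where $M=UX^{-1/2}U\succeq0$.

(a) Since $\operatorname{Tr}W^2=X^{-1/2}\bullet M\ge0$, we have $\|D\|_F^2=2\|W\|_F^2+2\operatorname{Tr}W^2\ge2\|W\|_F^2$. This bound, (2.4), and $2D\bullet W=\|D\|_F^2$ give

$$\|D\|_F\|H\|_F\ge\mu\|D\|_F^2+2D\bullet\big((V-\mu I)W\big)\ge(1-\sqrt2\gamma)\mu\|D\|_F^2.$$

(b) By (2.3), $\operatorname{Tr}(VW^2)=\operatorname{Tr}(X^{1/2}SM)=\frac12(X^{1/2}S+SX^{1/2})\bullet M\ge0$. Hence (2.4) gives

$$\|V^{1/2}W\|_F^2\le\operatorname{Tr}(W^TVW)+\operatorname{Tr}(VW^2)=D\bullet(VW)=W\bullet H\le\|V^{1/2}W\|_F\|V^{-1/2}H\|_F.\qquad\square$$

**Theorem 2.2.** *Let $X,S\succ0$. If $\|V-\mu I\|<\mu/\sqrt2$, or if (2.3) holds, then the linear system (2.1) is nonsingular.*

*Proof.* The system is square. If $H=0$, Lemma 2.1 gives $W=0$, and then (2.2) gives $D=E=0$. Thus $\Delta X=\Delta S=0$, and $\Delta y=0$ because the $A_i$ are independent. $\square$

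### 2.3. Scaled directions and the generic algorithm

For a nonsingular matrix $P$, the linear change of variables

$$(X,S,y)\mapsto(PXP^T,\ P^{-T}SP^{-1},\ y)\tag{2.5}$$

turns our pair of problems into the pair with data $P^{-T}CP^{-1}$, $P^{-T}A_iP^{-1}$, and $b$. The *MT direction* associated with $P$ is the pure Newton direction of the scaled pair, mapped back by the inverse of (2.5). It belongs to the *MT\* subclass* if the scaled point satisfies (2.3).

The map (2.5) preserves strict feasibility and replaces $XS$ by $PXSP^{-1}$. It therefore preserves $\mu$ and all three neighborhoods. Being linear, it also commutes with taking a step. Consequently, it suffices to analyze one step along the pure Newton direction.

**Algorithm I.** Fix $\sigma\in(0,1)$, one of the three neighborhoods $\mathcal N$, and a point $(X^0,S^0,y^0)\in\mathcal N$. For $k=0,1,\dots$, while $X^k\bullet S^k>2^{-L}X^0\bullet S^0$:

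1. Select a nonsingular $P^k$ and compute the associated MT direction at $(X^k,S^k,y^k)$.
2. Move along it with stepsize $\alpha_k$ to obtain $(X^{k+1},S^{k+1},y^{k+1})$.

The *short-step* method uses $\mathcal N=\mathcal N_F(\gamma)$ and $\alpha_k=1$. The *semilong-step* and *long-step* methods use $\mathcal N_\infty(\gamma)$ and $\mathcal N_{-\infty}(\gamma)$, respectively. They take the largest $\alpha_k\in[0,1]$ for which the new point lies in $\mathcal N$.

## 3. Technical results

This section derives an exact formula for the effect of a step. Let $(X,S,y)\in\mathcal F^0$ and $\sigma\in(0,1)$, and let $(\Delta X,\Delta S,\Delta y)$ solve (2.1) with $H=\sigma\mu I-V$. For $\alpha\ge0$ put

$$(X_\alpha,S_\alpha,y_\alpha)=(X,S,y)+\alpha(\Delta X,\Delta S,\Delta y),\qquad\mu_\alpha=\frac{X_\alpha\bullet S_\alpha}{n}.$$

This point satisfies the linear constraints, and

$$X_\alpha=X^{1/2}(I+\alpha D)X^{1/2},\qquad S_\alpha=X^{-1/2}(V+\alpha E)X^{-1/2}.\tag{3.1}$$

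**Lemma 3.1.** *For all $\alpha\ge0$, $\mu_\alpha=(1-\alpha+\alpha\sigma)\mu$.*

*Proof.* By (3.1) and (2.2),

$$n\mu_\alpha=(I+\alpha D)\bullet(V+\alpha E)=n\mu+\alpha(D\bullet V+\operatorname{Tr}E)=n\mu+\alpha\operatorname{Tr}H,$$

and $\operatorname{Tr}H=(\sigma-1)n\mu$. $\square$

In particular, $\sigma\mu\le\mu_\alpha\le\mu$ for $\alpha\in[0,1]$. The points of this segment that lie in $\mathcal N$ thus satisfy $\det(X_\alpha S_\alpha)\ge((1-\gamma)\sigma\mu)^n$. They therefore form a closed set, so the largest stepsize in Algorithm I exists.

If $\alpha\|D\|<1$, then $X_\alpha\succ0$ and we may define

$$G_\alpha=(I+\alpha D)^{1/2},\qquad V_\alpha=G_\alpha(V+\alpha E)G_\alpha.$$

By (3.1), the symmetric matrix $V_\alpha$ is similar to $X_\alpha S_\alpha$ and congruent to $S_\alpha$. So, for $\alpha\le1$, the new point lies in a given neighborhood as soon as $(V_\alpha,\mu_\alpha)$ satisfies its defining inequality. Indeed, that inequality forces $V_\alpha\succ0$ and hence $S_\alpha\succ0$.

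**Lemma 3.2.** *Let $c\in\mathbb R$ and $Z=V-c\mu I$. If $\alpha\ge0$ and $\alpha\|D\|<1$, then*

$$G_\alpha^{-1}(V_\alpha-c\mu_\alpha I)G_\alpha^{-1}=(1-\alpha)(I-\alpha W)^TZ(I-\alpha W)+\alpha\big[(1-c)\sigma\mu I-\alpha R\big],\tag{3.2}$$

*where*

$$R=(W^TZ+ZW)+(1-\alpha)W^TZW+c(1-\sigma)\mu D+c\mu_\alpha D^2(I+\alpha D)^{-1}.\tag{3.3}$$

*Proof.* The left side of (3.2) equals $V+\alpha E-c\mu_\alpha(I+\alpha D)^{-1}$. Eliminate $E$ by (2.2), substitute $V=Z+c\mu I$, and use Lemma 3.1 to obtain

$$V+\alpha E=(1-\alpha)Z-\alpha(W^TZ+ZW)+\alpha(1-c)\sigma\mu I+c\mu_\alpha I-\alpha c\mu D.$$

Subtract from this

$$c\mu_\alpha(I+\alpha D)^{-1}=c\mu_\alpha I-\alpha c\mu_\alpha D+\alpha^2c\mu_\alpha D^2(I+\alpha D)^{-1}.$$

Since $\mu-\mu_\alpha=\alpha(1-\sigma)\mu$, the difference is

$$(1-\alpha)Z-\alpha(W^TZ+ZW)+\alpha(1-c)\sigma\mu I-\alpha^2\big[c(1-\sigma)\mu D+c\mu_\alpha D^2(I+\alpha D)^{-1}\big].$$

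Finally, complete the square in the first two terms:

$$(1-\alpha)Z-\alpha(W^TZ+ZW)=(1-\alpha)(I-\alpha W)^TZ(I-\alpha W)-\alpha^2\big[W^TZ+ZW+(1-\alpha)W^TZW\big].\qquad\square$$

## 4. Path-following algorithms based on the MT family

We now apply (3.2) with $c=1$ for the short-step method and with $c=1\pm\gamma$ for the semilong-step method. The notation of section 3 remains in force, and the direction exists by Theorem 2.2. Since $V-\mu I$ has trace zero,

$$\|H\|_F^2=\|V-\mu I\|_F^2+n(1-\sigma)^2\mu^2.\tag{4.1}$$

**Theorem 4.1.** *Let $\gamma\in(0,1/\sqrt2)$, $\delta\in(0,1)$, and $\sigma=1-\delta/\sqrt n$ satisfy*

$$\frac{3(\gamma^2+\delta^2)}{(1-\sqrt2\gamma)^2}\le\sigma\gamma.\tag{4.2}$$

*If $(X,S,y)\in\mathcal N_F(\gamma)$, then $(X_1,S_1,y_1)\in\mathcal N_F(\gamma)$ and $\mu_1=\sigma\mu$.*

*Proof.* Lemma 3.1 gives $\mu_1=\sigma\mu$. Put $\rho=(\gamma^2+\delta^2)^{1/2}/(1-\sqrt2\gamma)$. Then $3\rho^2\le\sigma\gamma\le\rho$, so $\rho\le1/3$. By (4.1) and Lemma 2.1(a),

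$$\|H\|_F\le\rho\mu,\qquad\sqrt2\,\|W\|_F\le\|D\|_F\le\rho.$$

Take $\alpha=c=1$ in Lemma 3.2. Since $Z+(1-\sigma)\mu I=-H$ and $G_1$ commutes with $D$, the identity becomes

$$V_1-\mu_1I=G_1(W^TH+HW)G_1-\sigma\mu D^2.$$

As $\|G_1\|^2\le1+\rho\le4/3$, we conclude that

$$\|V_1-\mu_1I\|_F\le\Big(\frac{4\sqrt2}{3}+1\Big)\rho^2\mu\le3\rho^2\mu\le\gamma\mu_1.\qquad\square$$

Induction on $k$ and the scaling invariance of section 2.3 give the following result.

**Corollary 4.2** (short-step method). *Let $\gamma,\delta,\sigma$ be as in Theorem 4.1. For any nonsingular matrices $P^k$, the short-step method is well defined, stays in $\mathcal N_F(\gamma)$, and satisfies*

$$X^k\bullet S^k=(1-\delta/\sqrt n)^k\,X^0\bullet S^0.$$

*For fixed $\delta$ it stops within $O(\sqrt nL)$ iterations.*

Condition (4.2) holds for every $n$ when $\gamma=\delta=1/10$. The corresponding condition in [8] has $40$ in place of $3$, so all parameters allowed there are allowed here.

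**Theorem 4.3.** *Let $\gamma\in(0,1/\sqrt2)$, $\sigma\in(0,1)$, and*

$$\tilde\alpha=\min\left\{1,\ \frac{\sigma\gamma(1-\sqrt2\gamma)^2}{10n[\gamma^2+(1-\sigma)^2]}\right\}.$$

*If $(X,S,y)\in\mathcal N_\infty(\gamma)$, then $(X_\alpha,S_\alpha,y_\alpha)\in\mathcal N_\infty(\gamma)$ for all $\alpha\in[0,\tilde\alpha]$.*

*Proof.* Put $\rho=\big(n[\gamma^2+(1-\sigma)^2]\big)^{1/2}/(1-\sqrt2\gamma)$. Then $\gamma\le\rho$, $1-\sigma\le\rho$, and $10\alpha\rho^2\le\sigma\gamma$. By (4.1) and Lemma 2.1(a), $\sqrt2\|W\|_F\le\|D\|_F\le\rho$. In particular, $\alpha\|D\|\le1/10$.

For $c=1\pm\gamma$ we have $0<c<2$ and $\|Z\|\le2\gamma\mu$. Bounding the four terms of (3.3) in order gives

$$\|R\|\le\Big(2\sqrt2\,\gamma\rho+\gamma\rho^2+2(1-\sigma)\rho+\frac{20}{9}\rho^2\Big)\mu\le10\rho^2\mu.$$

Hence $\alpha\|R\|\le\sigma\gamma\mu$.

If $c=1-\gamma$, then $Z\succeq0$, and both terms on the right of (3.2) are positive semidefinite. If $c=1+\gamma$, then $Z\preceq0$, and both are negative semidefinite. Therefore $(1-\gamma)\mu_\alpha I\preceq V_\alpha\preceq(1+\gamma)\mu_\alpha I$. $\square$

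By scaling invariance, every stepsize of the semilong-step method is at least $\tilde\alpha$. Lemma 3.1 then yields the second complexity bound.

**Corollary 4.4** (semilong-step method). *Let $\gamma\in(0,1/\sqrt2)$ and $\sigma\in(0,1)$. For any nonsingular matrices $P^k$, the semilong-step method is well defined and satisfies*

$$X^k\bullet S^k\le\big(1-(1-\sigma)\tilde\alpha\big)^k\,X^0\bullet S^0.$$

*For fixed $\gamma$ and $\sigma$ it stops within $O(nL)$ iterations.*

*Remark.* The threshold in [8, Theorem 4.3] has $40$ in place of $10$. It is printed without the minimum with $1$, but both the proof and the algorithm in [8] take $\alpha\le1$.

Some cap is necessary. If $n\ge2$ and $m=n(n+1)/2$, then $\Delta X=0$ and $V_\alpha-\mu_\alpha I=(1-\alpha)(V-\mu I)$. A step $\alpha=3$ from a point with $\|V-\mu I\|=\gamma\mu$ then leaves the neighborhood, whereas the uncapped threshold tends to infinity as $1-\sigma=\gamma\to0$.

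## 5. Long-step method based on the MT\* subclass

In $\mathcal N_{-\infty}(\gamma)$ only the lower eigenvalue bound has to be maintained. We use (3.2) with $c=1-\gamma$, and part (b) of Lemma 2.1 in place of part (a).

**Theorem 5.1.** *Let $\gamma,\sigma\in(0,1)$, and put*

$$\zeta=1-2\sigma+\frac{\sigma^2}{1-\gamma},\qquad\hat\alpha=\frac{\sigma\gamma}{10n\zeta}.$$

*If $(X,S,y)\in\mathcal N_{-\infty}(\gamma)$ satisfies (2.3), then $(X_\alpha,S_\alpha,y_\alpha)\in\mathcal N_{-\infty}(\gamma)$ for all $\alpha\in[0,\hat\alpha]$.*

*Proof.* The direction exists by Theorem 2.2. Let $c=1-\gamma$, so that $Z=V-c\mu I\succeq0$, and let $q=n\zeta\mu$. The two expressions

$$\zeta=(1-\sigma)^2+\frac{\gamma\sigma^2}{c}=\gamma+\frac{(c-\sigma)^2}{c}$$

show that $\hat\alpha\le1/10$ and that

$$c\zeta\ge\gamma\sigma^2,\qquad c(1-\sigma)^2\mu\le q,\qquad\|Z\|\le\operatorname{Tr}Z=n\gamma\mu\le q.\tag{5.1}$$

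By Lemma 2.1(b) and $V\succeq c\mu I$,

$$\|Z^{1/2}W\|_F^2+c\mu\|W\|_F^2=\|V^{1/2}W\|_F^2\le\|V^{-1/2}H\|_F^2=(1-2\sigma)n\mu+\sigma^2\mu^2\operatorname{Tr}V^{-1}\le q.$$

Since $\|D\|\le2\|W\|$, it follows that

$$\|Z^{1/2}W\|^2\le q,\qquad c\mu\|D\|^2\le4q.\tag{5.2}$$

In particular, $\alpha\|D\|\le\sigma\gamma/(5\sqrt{nc\zeta})\le1/5$, by the first inequality in (5.1).

Bounding the four terms of (3.3) in order by means of (5.1) and (5.2), we obtain

$$\begin{aligned}
\|R\|&\le2\|Z\|^{1/2}\|Z^{1/2}W\|+\|Z^{1/2}W\|^2+c(1-\sigma)\mu\|D\|+\tfrac54c\mu\|D\|^2\\
&\le2q+q+2q+5q=10q.
\end{aligned}$$

Thus $\alpha\|R\|\le\sigma\gamma\mu$, and both terms on the right of (3.2) are positive semidefinite. Hence $V_\alpha\succeq(1-\gamma)\mu_\alpha I$. $\square$

Applying Theorem 5.1 and Lemma 3.1 to the scaled problem at each iteration gives the third bound.

**Corollary 5.2** (long-step method). *Let $\gamma,\sigma\in(0,1)$, and suppose that each $P^k$ is chosen so that the scaled iterate satisfies (2.3). Then the long-step method is well defined and satisfies*

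$$X^k\bullet S^k\le\Big(1-\frac{\sigma(1-\sigma)\gamma}{10n\zeta}\Big)^kX^0\bullet S^0.$$

*For fixed $\gamma$ and $\sigma$ it stops within $O(nL)$ iterations.*

The stepsize guaranteed in [8, Theorem 6.6] is $\sigma\gamma(1-\gamma)^{1/2}/(30n^{3/2}\zeta)$. Under the same hypotheses, $\hat\alpha$ is larger by the factor $3\sqrt{n/(1-\gamma)}$. This completes the proof of the three complexity results of [8].

We close with a consequence for the MZ family. In the variables scaled by $P$, the MZ direction associated with $P$ is defined by (2.1b) and

$$\mathcal L_S(\Delta X)+\mathcal L_X(\Delta S)=2\sigma\mu I-XS-SX.\tag{5.3}$$

It belongs to the *commutative class* if the scaled matrices $X$ and $S$ commute. Scalings for which $X=S$ give the NT direction. Those for which $S=I$ or $X=I$ give the two HRVW/KSH/M directions. Monteiro and Tsuchiya [8, section 5] and Todd [11] showed that these three directions lie in the MT family. The following computation treats the whole class.

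**Lemma 5.3.** *Every direction of the commutative class is an MT\* direction.*

*Proof.* Work in the scaled variables, so that $XS=SX$, and scale once more by $X^{1/2}$. The resulting pair is $(X',S')=(X^2,X^{-1}S)$. It satisfies (2.3), because $XS'+S'X=2S$.

Put $T=\mathcal L_X^{-1}(\Delta X)$. The direction in the new variables has

$$\Delta X'=X^{1/2}\Delta XX^{1/2},\qquad U'=X^{1/2}TX^{1/2},\qquad\Delta S'=X^{-1/2}\Delta SX^{-1/2}.$$

Equation (2.1a) at $(X',S')$ reads $U'S+SU'+X^{1/2}\Delta SX^{1/2}=\sigma\mu I-XS$. Multiplication by $X^{-1/2}$ on both sides turns it into

$$\mathcal L_S(T)+\Delta S=\sigma\mu X^{-1}-S.$$

The invertible map $\mathcal L_X$ commutes with $\mathcal L_S$. Applying it shows that this equation is equivalent to (5.3). $\square$

**Corollary 5.4.** *For fixed $\gamma,\sigma\in(0,1)$, the feasible long-step method with any sequence of directions from the commutative class stops within $O(nL)$ iterations, uniformly in the scaling matrices. In particular, this holds for the NT direction and for both HRVW/KSH/M directions.*

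*Proof.* Combine Lemma 5.3 with Corollary 5.2. $\square$

## 6. Concluding remarks

The identity (3.2) shows where the factor $\sqrt n$ is saved. In [8], the whole second-order change of $X_\alpha^{1/2}S_\alpha X_\alpha^{1/2}$ is bounded in norm. That bound contains the square root of the condition number of $V$, which can be of order $\sqrt n$ in $\mathcal N_{-\infty}(\gamma)$. In (3.2), the matrices $G_\alpha$ and $I-\alpha W$ act by congruence. They preserve semidefiniteness exactly, so their effect on $Z$ never has to be estimated.

The particular form of the MT direction enters the convergence proofs only through the relations (2.2) and a trace inequality. This is $\operatorname{Tr}W^2\ge0$ in section 4 and $\operatorname{Tr}(VW^2)\ge0$ in section 5. The same proofs therefore apply to any direction satisfying (2.1b) for which some matrix $W$ has these properties.

We have not shown long-step convergence for MT directions outside MT\*, and we have not treated infeasible starting points.
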